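# Estimating the Distribution of the Information Content: Three Minimax Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy and varentropy are the mean and the variance of the information content $-\log f(X)$. We determine how accurately the distribution function of this variable can be estimated from $N$ observations. For a density on $\mathbb R^d$ with Hölder smoothness $s>1$, the minimax error at a noncritical level is $N^{-\beta}$, where
$$\beta=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+d+1},\ \frac{s^2}{2s+d}\Big\}.$$
The bounds match up to constants inside the first two regimes and up to logarithmic factors elsewhere. We also find the minimax exponents for the volume of a level set, the excess mass and the winsorized varentropy.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with Lebesgue density $f$. Its information content is $h(X)=-\log f(X)$. The mean $H$ of this variable is the Shannon entropy, and its variance $V$ is the varentropy. Both are summaries of the distribution function
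$$F(u)=\mathsf P\{h(X)\le u\}=\int f(x)\,\mathbf 1\{f(x)\ge e^{-u}\}\,dx. \tag{1}$$
An invertible affine map of $X$ only translates $F$. The form of $F$ therefore describes the shape of $f$ without reference to location or covariance; see Song (2001) and Bobkov and Madiman (2011). For every nondegenerate normal vector, $F$ is a translate of the distribution function of $\chi_d^2/2$. The quantiles of $F$ define the highest density regions of Hyndman (1996), and $1-F(h(x))$ measures how atypical an observation $x$ is.

Leonenko, Sun and Taufer (2024) proved the $L^2$-consistency of a nearest neighbor estimate of $V$, building on Kozachenko and Leonenko (1987). Their logarithmic distances behave like $h(X_i)$ plus Gumbel noise, and subtracting the noise variance recovers $V$. We ask how well the distribution of $h(X)$ itself can be recovered from independent observations $X_1,\dots,X_N$.

For functionals $\int\varphi(f)$ with smooth $\varphi$, the optimal error over $s$-smooth densities is $N^{-1/2}+N^{-4s/(4s+d)}$; see Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Optimal entropy estimates are given by Berrett, Samworth and Yuan (2019) and Han et al. (2020). This theory does not cover (1), whose integrand jumps.

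Lepski, Nemirovski and Spokoiny (1999) showed that a nonsmooth functional can be almost as hard to estimate as the function itself. For the excess mass, Butucea, Mougeot and Tribouley (2007) gained a logarithmic factor over the density estimation rate $N^{-s/(2s+d)}$, with no condition on the gradient. Han, Jiao and Weissman (2018) found a similar gain for the sorted probabilities of a discrete distribution.

At a level where $\nabla f\ne0$, more is possible. Cadre, Pelletier and Pudlo (2013) and Qiao (2021) studied kernel plug-in estimates associated with such level sets. The closest work is that of Chen and Gao (2025), who obtain the one-dimensional rate $N^{-s/(2s+1)}$ for integrals over upper level sets when $s$ is large enough in relation to $d$. We are not aware of a determination of the range in which this rate is attainable, or of the optimal rate outside that range.

We answer both questions for all $s>1$ and all $d$. Two further regimes appear. One of them, with exponent $s^2/(2s+d)$, is not governed by any fixed-order term in the expansion of the functional.

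Several tools are borrowed. Unbiased estimation of trigonometric approximations and moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999). Scale-dependent truncation of multilinear terms follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Mixtures over random signs are used as in Birgé and Massart (1995). The new ingredients are a joint decomposition in space and in the level of the density, and a lower bound built on a fine ripple across the level surface.

Section 2 defines the estimate and states the results. The upper and lower bounds are proved in Sections 3 and 4. The Appendix contains the proofs of the lemmas and corollaries.

## 2 Main Results

Let $C^s$ be the space of functions with bounded derivatives up to order $k=\lceil s\rceil-1$ whose derivatives of order $k$ are Hölder continuous with exponent $s-k$. Fix $d\ge1$, $s>1$, $t>0$ and $L>1/t$, and put $D=\{|x|\le L\}$. Let $\mathcal F=\mathcal F(s,L,t)$ consist of the densities satisfying the following conditions.

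(A) $\|f\|_{C^s}\le L$.

(B) $\{f\ge t-1/L\}\subset D$.

(C) $|\nabla f|\ge 1/L$ on $\{|f-t|\le 1/L\}$.

Nothing else is assumed about the tails. Normal and Student densities belong to $\mathcal F$ for every $s$, every $t<\max f$ and all large $L$.

For $r\in\{0,1\}$ and a smooth compactly supported function $q$, consider
$$\Theta(f)=\int\varphi(f(x))\,dx,\qquad \varphi(y)=q(y)(y-t)^r\,\mathbf 1\{y>t\}. \tag{2}$$
Only the values of $q$ on $[t,L]$ matter. With $t=e^{-u}$, the main examples are as follows.

| $r$ | $q(y)$ | $\Theta(f)$ |
|---|---|---|
| 0 | $y$ | $F(u)$ |
| 0 | $1$ | volume of $\{f>t\}$ |
| 1 | $1$ | excess mass $\int(f-t)_+$ |
| 1 | $y\log^j(y/t)/(y-t)$ | $\mathsf E(u-h(X))_+^j$, $j=1,2$ |

Put $\rho=s+r$ and $\beta=\min\{\beta_{\rm I},\beta_{\rm II},\beta_{\rm III}\}$, where
$$\beta_{\rm I}=\begin{cases}s/(2s+1),&r=0,\\ 1/2,&r=1,\end{cases}\qquad \beta_{\rm II}=\frac{4s-2+2r}{4s+d+1},\qquad \beta_{\rm III}=\frac{s\rho}{2s+d}. \tag{3}$$
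We say that there is a *tie* if the minimum is attained more than once.

The estimate is constructed in four steps. Put $n=N/2$.

**Decomposition in the level.** Fix an even $\chi\in C_c^\infty(-2,2)$ equal to 1 on $[-1,1]$. For $\delta\in\{1,\frac12,\frac14,\dots\}$, define $\psi_\delta$ by multiplying the Fourier transform of $\varphi$ by $\chi(\xi)$ if $\delta=1$, and by $\chi(\delta\xi)-\chi(2\delta\xi)$ otherwise. Let $b$ be the dyadic number in $[n^{-\beta/\rho},2n^{-\beta/\rho})$.

**Decomposition in space.** Fix $K\in C_c^\infty(\mathbb R^d)$ with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put
$$\ell_j=2^{-j}n^{-1/(2s+d)},\qquad K_j(x)=\ell_j^{-d}K(x/\ell_j),\qquad f_j=K_j*f.$$
Let $J$ be the least index with $\ell_J^s\le n^{-2}$. Put $g=f_J-f_0$ and $M=\lfloor\rho\rfloor+2$. We approximate $\Theta(f)$ by
$$\sum_{\delta\ge b}\ \sum_{m=0}^{M-1}\frac1{m!}\int_D\psi_\delta^{(m)}(f_0)\,g^m\,dx. \tag{4}$$
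For $m\ge2$, expand $g^m$ using $g=\sum_{j=1}^J(f_j-f_{j-1})$. In each product, single out the first factor that has the largest index, and sum over that index. Then (4) becomes a sum of terms
$$T(f)=\frac1{m!}\int_D\psi_\delta^{(m)}(f_0)\prod_{i=1}^m(\kappa_i*f)\,dx. \tag{5}$$
Here $\kappa_i=K_{j_i}-K_{j_i-1}$ for $i\ge2$, and $\kappa_1=K_J-K_{j_1-1}$ with $j_1-\max_{i\ge2}j_i\in\{0,1\}$. For given $m$ and $\delta$, each $(j_2,\dots,j_m)$ occurs $m$ times. For $m=1$ we take $\kappa_1=K_J-K_0$.

**Selection of terms.** For $m\ge2$, let $\bar\ell$ be the geometric mean of $\ell_{j_2},\dots,\ell_{j_m}$, and put
$$B_T=\delta^{r+1-m}\min(\delta,\bar\ell)^s\,\bar\ell^{\,s(m-1)},\qquad S_T=n^{-m/2}\,\delta^{r+1/2-m}\,\bar\ell^{\,-d(m-1)/2}. \tag{6}$$
These will bound the size of the term and the standard deviation of its estimate. The term is *retained* if $S_T\le B_T$. Terms with $m\le1$ are always retained, and for them we put $S_T=n^{-1/2}\delta^{r-1/2}$.

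**Estimation of a term.** Draw an independent Poisson variable $N'$ with mean $n$. Write $\psi_\delta^{(m)}(y)=\int e^{\mathrm i\xi y}\tilde\psi_{\delta,m}(\xi)\,d\xi$. With all indices in $\{1,\dots,N'\}$, put
$$\widehat T=\frac1{m!\,n^m}\int_D\!\int_{\mathbb R}\tilde\psi_{\delta,m}(\xi)\sum_{\substack{i_1,\dots,i_m\\ \text{distinct}}}\ \prod_{l=1}^m\kappa_l(x-X_{i_l})\prod_{i\notin\{i_1,\dots,i_m\}}\Big(1+\frac{\mathrm i\xi}{n}K_0(x-X_i)\Big)d\xi\,dx. \tag{7}$$
The estimate $\Theta_N$ is the sum of $\widehat T$ over the retained terms if $N'\le N$, and is zero otherwise. Averaging over $N'$ removes the randomization without increasing the risk.

Below, $N$ is large, and $c,C$ are positive constants that do not depend on $N$ or on $f\in\mathcal F$.

**Theorem 1.** *If there is no tie in (3), then*
$$\sup_{f\in\mathcal F}\big(\mathsf E|\Theta_N-\Theta(f)|^2\big)^{1/2}\le CN^{-\beta}.$$
*If there is a tie, the same bound holds with an extra factor $(\log N)^{s+2}$.*

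**Theorem 2.** *Assume that $q(t)\ne0$ and $L\ge L_0(d,s,t)$. Then every estimate $\widehat\Theta$ based on $X_1,\dots,X_N$ satisfies*
$$\sup_{f\in\mathcal F}\mathsf E|\widehat\Theta-\Theta(f)|\ge c\max\big\{N^{-\beta_{\rm I}},\ N^{-\beta_{\rm II}},\ N^{-\beta_{\rm III}}(\log N)^{-\rho}\big\}.$$

The three exponents have different origins. The first comes from moving the whole level surface. The second comes from small bumps of random sign along the surface, which are hard to detect but act at second order. For the third, note that the position of the surface is locally uncertain by about $\varepsilon=N^{-s/(2s+d)}$. Smoothness permits a ripple in $f$ of wavelength $\varepsilon$ and height $\varepsilon^s$. Even when the ripple is known, the phase at which the surface meets it cannot be learned.

**Corollary 1.** *For $t=e^{-u}$ and $L\ge L_0$, the minimax root mean square error for $F(u)$ over $\mathcal F$ is $N^{-\beta}$ up to logarithmic factors, with*
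$$\beta=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+d+1},\ \frac{s^2}{2s+d}\Big\}.$$
*There is no logarithmic factor when the first or the second entry is the unique minimum. The same holds for the volume of $\{f>t\}$.*

Thus the one-dimensional exponent is attained exactly when $d\le\min\{2s^2-s,\ 4s-1-2/s\}$. For $d\ge7$, all three regimes occur as $s$ varies. For $s=2$, the rate is $N^{-2/5}$ if $d\le5$. If $d\ge6$, it is $N^{-4/(4+d)}$ up to logarithms, which is the square of the density estimation rate.

Define the winsorized varentropy by $V_u=\mathsf{Var}\min\{h(X),u\}$. It tends to $V$ as $u\to\infty$ whenever $V$ is finite.

**Corollary 2.** *For $t=e^{-u}$, the bounds of Theorems 1 and 2 hold for the estimation of $V_u$ and of the excess mass, with*
$$\beta=\min\Big\{\frac12,\ \frac{4s}{4s+d+1},\ \frac{s(s+1)}{2s+d}\Big\}.$$
*In particular, the rate $N^{-1/2}$ is attainable if $s>\max\{(d+1)/4,\sqrt{d/2}\}$, and it is not attainable if the reverse strict inequality holds.*

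**Corollary 3.** *Let $f\in\mathcal F(s,L,e^{-u})$ for every $u$ in a given interval $[u_1,u_2]$, and let $0<F(u_1)<\alpha<F(u_2)$. Then the $\alpha$-quantile of $h(X)$ can be estimated with mean absolute error of the order given in Theorem 1 for $r=0$.*

Differences of these quantiles are affine invariant measures of the spread of $h(X)$ that require no moment condition.

The exact power of the logarithm in the third regime and at ties is not determined here. The estimate uses $s$ and $L$, and critical levels are excluded.

## 3 Proof of Theorem 1

Extend the sample to an infinite sequence, so that $X_1,\dots,X_{N'}$ is a Poisson process with intensity $nf$. Since $\Theta$ is bounded on $\mathcal F$ and $\mathsf P(N'>N)\le e^{-cN}$, it suffices to treat the estimate built from this process.

Put $\varepsilon=\ell_0^s=(n\ell_0^d)^{-1/2}$. The inequality $\beta\le\beta_{\rm III}$ gives
$$\varepsilon\le b\le\delta\quad\text{for every level scale }\delta\text{ in (4)}. \tag{8}$$
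We use the standard bounds $\|f_j-f\|_\infty\le C\ell_j^s$ and $\|f_j\|_{C^s}\le L\|K\|_{L^1}$. We also use the product inequality (Hörmander 1976, Theorem A.7)
$$\|vw\|_{C^s}\le C\big(\|v\|_{C^s}\|w\|_\infty+\|v\|_\infty\|w\|_{C^s}\big). \tag{9}$$

Call $v$ *admissible* if $\|v\|_{C^s}\le L\|K\|_{L^1}$ and $\|v-f\|_\infty+\|\nabla(v-f)\|_\infty\le1/(4L)$. Since $s>1$, all convex combinations of $f,f_0,\dots,f_J$ are admissible for large $N$.

**Lemma 1.** *Let $v$ be admissible. For all dyadic $\delta\le1$ and all $p\ge0$,*
$$\|\psi_\delta^{(p)}(v)\|_{L^k(D)}\le C^{p+1}\delta^{r-p+1/k},\qquad k=1,2,\infty. \tag{10}$$
*For $p\le M$ and $W\in C^s$,*
$$\Big|\int_D\psi_\delta^{(p)}(v)\,W\,dx\Big|\le C\delta^{\rho-p}\big(\|W\|_\infty+\delta\|W\|_{C^s}\big). \tag{11}$$

The proof is in Appendix A.1. Inequality (11) expresses the cancellation across a noncritical level surface.

### 3.1 Reduction to the terms $T$

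The partial sums of $\sum_\delta\psi_\delta$ are convolutions of $\varphi$ with an approximate identity. They converge boundedly to $\varphi$ away from $t$, and $\{f=t\}$ is a null set. Hence (B) and (11), with $p=0$ and $W=1$, give
$$\Big|\Theta(f)-\sum_{\delta\ge b}\int_D\psi_\delta(f)\,dx\Big|\le C\sum_{\delta<b}\delta^\rho\le Cb^\rho.$$
Replacing $f$ by $f_J$ in this sum costs at most $Cb^{-1}n^{-2}\le Cn^{-1}$, by (10).

Next expand $\psi_\delta(f_0+g)$ about $f_0$. The remainder is a multiple of an average of integrals $\int_D\psi_\delta^{(M)}(f_0+\vartheta g)g^M\,dx$ with $0\le\vartheta\le1$. By (9), we have $\|g^M\|_\infty\le C\varepsilon^M$ and $\|g^M\|_{C^s}\le C\varepsilon^{M-1}$. By (8) and (11), the remainders sum to at most
$$C\sum_{\delta\ge b}\delta^\rho(\varepsilon/\delta)^{M-1}\le Cb^\rho,$$
because $M-1>\rho$. We have proved that
$$\Big|\Theta(f)-\sum_TT(f)\Big|\le Cn^{-\beta}. \tag{12}$$

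### 3.2 Investigation of a single term

Let $m\ge2$ and $W=\prod_i(\kappa_i*f)$. Each factor is bounded in $C^s$. For $i\ge2$, the $i$-th factor is bounded by $C\ell_{j_i}^s$, and the first is bounded by $C\min_{i\ge2}\ell_{j_i}^s$. Therefore
$$\|W\|_\infty\le C\bar\ell^{\,sm},\qquad \|W\|_{C^s}\le C\bar\ell^{\,s(m-1)}.$$
Now (10) gives $|T(f)|\le C\delta^{r+1-m}\bar\ell^{\,sm}$. Since $\bar\ell^{\,s}\le\varepsilon\le\delta$, inequality (11) gives $|T(f)|\le C\delta^{\rho+1-m}\bar\ell^{\,s(m-1)}$. Together these show that
$$|T(f)|\le CB_T. \tag{13}$$

**Lemma 2.** *For every term, $\mathsf E\widehat T=T(f)$ and $\mathsf{Var}\,\widehat T\le CS_T^2$.*

The proof is in Appendix A.2. By (12), (13), Lemma 2 and the triangle inequality in $L^2$, the root mean square error is at most
$$Cn^{-\beta}+C\sum_{\delta\ge b}n^{-1/2}\delta^{r-1/2}+C\sum_{T:\,m\ge2}\min(B_T,S_T). \tag{14}$$
The middle sum is $O((nb)^{-1/2})$ for $r=0$ and $O(n^{-1/2})$ for $r=1$. In both cases it is $O(n^{-\beta})$, since $\beta\le\beta_{\rm I}$.

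### 3.3 Summation over the scales

Write $\delta=n^{-a}$, $\bar\ell=n^{-\theta}$ and $\theta_0=1/(2s+d)$. Then $(a,\theta)$ lies in the rectangle $\mathcal R=[0,\beta/\rho]\times[\theta_0,3]$. Moreover $B_T=n^{-\Gamma_B}$ and $S_T=n^{-\Gamma_S}$, where
$$\Gamma_B=(r+1-m)a+s\max(a,\theta)+s(m-1)\theta,$$
$$\Gamma_S=\frac m2-\Big(m-r-\frac12\Big)a-\frac{(m-1)d\theta}{2}.$$

**Lemma 3.** *For every integer $m\ge2$, we have $\max(\Gamma_B,\Gamma_S)\ge\beta$ on $\mathcal R$. If there is no tie, the inequality is strict, except possibly at one point when $m=2$.*

The proof is in Appendix A.3. There are $O((\log n)^{M-1})$ terms and $M-1\le s+2$, so the assertion for ties follows from (14).

Suppose there is no tie. For each $m$ without an exceptional point, compactness gives $\max(\Gamma_B,\Gamma_S)\ge\beta+c$. These terms contribute $o(n^{-\beta})$.

If $m=2$ has an exceptional point $(a_*,\theta_*)$, then this point is the unique minimizer of a continuous piecewise affine function on $\mathcal R$. Consequently
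$$\max(\Gamma_B,\Gamma_S)\ge\beta+c\big(|a-a_*|+|\theta-\theta_*|\big).$$
The values of $a$ and $\theta$ run over grids of spacing $1/\log_2n$, with two terms for each pair. Their contribution is at most $Cn^{-\beta}$ times a product of two convergent geometric series. This proves Theorem 1. ∎

## 4 Proof of Theorem 2

An estimate based on $N$ observations can be applied to a Poisson sample of mean size $2N$, except on an event of exponentially small probability. We therefore work with a Poisson process of intensity $nf$, where now $n=2N$.

We use the method of two priors (Tsybakov 2009, Section 2.7). Suppose that two priors on $\mathcal F$ give mixtures at total variation distance at most $1/4$. Suppose also that, with prior probabilities tending to one, $\Theta$ lies in two respective intervals at distance $\Delta$. Then every estimate has maximal mean absolute error at least $c\Delta$.

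Each construction below gives, under both priors,
$$\Theta(f)=\Theta_N^\circ+\Delta_N\{q(t)Z+e_N\}. \tag{15}$$
Here $\Theta_N^\circ$ is deterministic and $\Delta_N\to0$. The variable $Z$ is bounded and does not depend on $q$, and its ranges under the two priors lie in intervals a fixed positive distance apart. The error $e_N$ is smaller than any prescribed constant with probability tending to one. Thus (15) yields the lower bound $c\Delta_N$.

### 4.1 Perturbations of a flat level surface

Write $x=(x_1,x')$. Choose a smooth compactly supported density $f_*$ for which $t$ is noncritical and
$$f_*(x)=t+x_1\quad\text{on a small cube }U\text{ centred at }0.$$
For example, take a nonincreasing smooth function of a smooth norm whose unit sphere has a flat piece, and apply a rigid motion. For $L\ge L_0$, adding to $f_*$ any function supported in $U$ with integral zero and sufficiently small $C^s$ norm gives a member of $\mathcal F$. The small constant $\gamma>0$ below is chosen to ensure this.

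Let $f_\circ$ be a reference density with $f_\circ\ge t/2$ on $U$, and let $p,p'$ be two such perturbations. Under $f_\circ$, the Poisson likelihood ratios for $f_\circ+p$ and $f_\circ+p'$ satisfy
$$\mathsf E\,\Lambda_p\Lambda_{p'}=\exp\Big(n\int pp'/f_\circ\Big). \tag{16}$$

For $\omega\in C_c^\infty(-1,1)$, the substitution $x_1=\ell z$ gives
$$\int\big[\varphi(t+x_1+\lambda\omega(x_1/\ell))-\varphi(t+x_1)\big]dx_1=\ell^{1+r}I_\ell(\lambda/\ell). \tag{17}$$
Here $I_\ell(v)$ is the integral over $(-1,1)$ of $q(t+\ell y)y^r\mathbf 1\{y>0\}$ at $y=z+v\omega(z)$, minus the same integral at $v=0$.

For small $v$, the function $z+v\omega(z)$ is increasing and has a unique zero,
$$z=-v\omega(0)+v^2\omega(0)\omega'(0)+O(v^3),$$
which depends smoothly on $v$. Hence $I_\ell(v)$ is smooth in $(\ell,v)$ near $(0,0)$, and
$$\big(I_0'(0),I_0''(0)\big)=q(t)\times\begin{cases}\big(\omega(0),\ -2\omega(0)\omega'(0)\big),&r=0,\\[2pt] \big(\int_0^1\omega,\ \omega(0)^2\big),&r=1.\end{cases} \tag{18}$$

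Finally, let $w_0(x')\ge0$ be a smooth function supported in the cross-section of $U$ and equal to 1 on a smaller cube $U'$. If $d=1$, put $w_0=1$.

### 4.2 The first rate

Choose $\omega$ with $\int\omega=0$, $\omega(0)\ne0$ and $\int_0^1\omega\ne0$. Compare $f_*$ with $f_*+\tau\omega(x_1/\ell)w_0(x')$.

For $r=0$, take $\ell=n^{-1/(2s+1)}$ and $\tau=\gamma\ell^s$. For $r=1$, take a small fixed $\ell$ and $\tau=\gamma n^{-1/2}$. By (16), the $\chi^2$-divergence is at most $\exp(Cn\tau^2\ell)-1$, which is small for small $\gamma$.

By (17) and (18), the two values of $\Theta$ differ by
$$\tau\ell^r\Big(I_0'(0)\int w_0+O(\ell+\tau/\ell)\Big).$$
This is (15) with $\Delta_N\asymp N^{-\beta_{\rm I}}$.

When $d=1$, the exponent $\beta_{\rm I}$ is the smallest of the three. We assume from now on that $d\ge2$.

### 4.3 The second rate

Fix $w\in C_c^\infty((-\frac12,\frac12)^{d-1})$ that is odd in its first variable, satisfies $|w|\le1$, and has $|w|=1$ on a set of measure at least $0.9$. Place $\nu\asymp\ell^{1-d}$ disjoint cubes of side $\ell$ in $U'$, with centres $x_j'$, and put
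$$p_j(x)=\tau\,\omega(x_1/\ell)\,w\big((x'-x_j')/\ell\big),\qquad\tau=\gamma\ell^s. \tag{19}$$
Each $p_j$ has integral zero, and $\|\sum_j\theta_jp_j\|_{C^s}\le C\gamma$ whenever all $|\theta_j|\le1$.

Take $\omega(0)\omega'(0)\ne0$ and $\ell=n^{-2/(4s+d+1)}$. Compare $f_*$ with $f_*+\sum_j\theta_jp_j$, where the $\theta_j$ are independent uniform signs. Put $\varkappa=n\int p_1^2/f_*\le C\gamma^2n\ell^{2s+d}$. By (16),
$$1+\chi^2=(\cosh\varkappa)^\nu\le\exp(\nu\varkappa^2/2)\le\exp(C\gamma^4).$$

Since $w$ is odd, the change in $\Theta$ does not depend on the signs. By (17) and $\int w=0$, it equals
$$\nu\ell^{d+r}\int I_\ell(\gamma\ell^{s-1}w)=\gamma^2\,\nu\ell^{d-1}\,\ell^{2s-1+r}\Big(\tfrac12I_0''(0)\int w^2+o(1)\Big).$$
This is (15) with $\Delta_N\asymp\ell^{2s-1+r}\asymp N^{-\beta_{\rm II}}$.

### 4.4 The third rate

We may assume that $\beta_{\rm III}\le\beta_{\rm I}$, since otherwise Section 4.2 gives a stronger bound. This assumption is equivalent to
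$$d\ge2s^2-(1-r)s. \tag{20}$$
Use (19) with $\ell=n^{-1/(2s+d)}$ and with $\omega=1$ near zero. Put $k=\lceil\log n\rceil$ and $\zeta=\tau/(\pi k)$, and define
$$R(x_1)=\gamma\zeta^{s+1}\sin\Big(\frac{x_1}{\zeta}+\frac{r\pi}2\Big)\chi\Big(\frac{x_1}{2\tau}\Big),\qquad f_\circ(x)=f_*(x)+R'(x_1)w_0(x').$$
The ripple $R'w_0$ has integral zero and $C^s$ norm at most $C\gamma$.

Consider the densities $f_\circ+\sum_j\theta_jp_j$ with independent $\theta_j$. Under the first prior, $\theta_j=i/k$ with probability $2^{1-k}\binom ki$ for even $i\in\{0,\dots,k\}$. Under the second, the same formula is used for odd $i$. The identity $\sum_i(-1)^i\binom ki\,i^l=0$ for $l<k$ shows that the two laws have equal moments of all orders below $k$.

**Closeness of the mixtures.** We have $\varkappa=n\int p_j^2/f_\circ\le C\gamma^2\le1$. Expand the exponential in (16). On the slab above one cube, the squared $L^2$ distance between the two mixed likelihood ratios is at most
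$$\sum_{l\ge k}\frac{\varkappa^l}{l!}\le\frac e{k!}.$$
Different slabs are independent. The total variation distance between the mixtures is therefore at most $\nu\sqrt{e/k!}$, which tends to zero.

**Contribution of the bumps.** Without the ripple, the bumps change $\Theta$ by
$$\ell^{d-1}\sum_jG(\theta_j),\qquad G(\theta)=\ell^{1+r}\int I_\ell(\gamma\ell^{s-1}\theta w).$$
Fix an integer $P$, so that $P<k$ for large $n$. By Taylor's formula and the equality of moments, the two prior means of $G$ differ by $O(\ell^{P(s-1)})$. For $P$ large enough, this is $o(\zeta^\rho)$.

Since $\int w=0$, we have $|G|\le C\ell^{2s-1+r}$. The standard deviation of the sum is thus at most $C\ell^{(d-1)/2+2s-1+r}$. By (20),
$$\frac{d-1}2+2s-1+r-s\rho\ \ge\ \frac32(s-1)+r\Big(1-\frac s2\Big)>0.$$
The standard deviation is therefore also $o(\zeta^\rho)$. Under both priors, the bumps contribute one and the same deterministic number, up to $o_{\mathsf P}(\zeta^\rho)$.

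**Contribution of the ripple.** Fix $x'$ in the $j$-th cube and put $\lambda=\tau\theta_jw((x'-x_j')/\ell)$, so that $|\lambda|\le\tau$. The function $R$ is supported in $|x_1|\le4\tau$. There $\omega(x_1/\ell)=1$, and the density equals $t+x_1+\lambda+R'(x_1)$. Also $|R'|\le C\zeta^s$ and $|R''|\le C\zeta^{s-1}$.

If $r=0$, the ripple moves the crossing of the level $t$ from $-\lambda$ to $-\lambda-R'(-\lambda)+O(\zeta^{2s-1})$. It changes the integral of $\varphi(f)$ along this line by
$$q(t)R'(-\lambda)+O(\zeta^{2s-1}+\tau\zeta^s).$$
If $r=1$, the change is
$$\int_{-\lambda}^\infty\varphi'(t+x_1+\lambda)R'(x_1)\,dx_1+O(\zeta^{2s})=-q(t)R(-\lambda)+O(\tau^2\zeta^s+\zeta^{2s}).$$
In both cases, uniformly in $\lambda$, the change equals
$$(-1)^rq(t)\,\gamma\,\zeta^\rho\cos(\lambda/\zeta)+o(\zeta^\rho).$$

For $\theta_j=i/k$, we have $\cos(\lambda/\zeta)=(-1)^i$ wherever $|w|=1$. The average of this cosine over each cube is therefore at least $0.8$ under the first prior and at most $-0.8$ under the second. The cubes have total measure of order one, and the lines outside them contribute equally under both priors.

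We obtain (15) with $\Delta_N\asymp\zeta^\rho\asymp N^{-\beta_{\rm III}}(\log N)^{-\rho}$. This proves Theorem 2. ∎

## Appendix: Proofs of the auxiliary results

### A.1 Proof of Lemma 1

Integration by parts on $[0,\infty)$ shows that the $j$-th derivative of the Fourier transform of $\varphi(t+\cdot)$ is $O((1+|\xi|)^{-1-r-j})$. Hence
$$\psi_\delta(y)=\delta^r\eta_\delta\big((y-t)/\delta\big),$$
where the Fourier transforms of the $\eta_\delta$ are supported in $[-2,2]$ and have derivatives of each order bounded uniformly in $\delta$. Two integrations by parts give
$$|\eta_\delta^{(p)}(z)|\le C^{p+1}(1+|z|)^{-2}. \tag{21}$$
For $p\le M$, the functions $\eta_\delta^{(p)}$ decay faster than any power, uniformly in $\delta$. For $\delta<1$, all their moments vanish, because their Fourier transforms vanish near zero.

Take a fixed smooth partition of unity subordinate to a grid of overlapping small cubes. Only boundedly many of the cubes meet $D$. Call a cube *active* if it meets $\{|v-t|\le1/(2L)\}$.

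If the cubes are small enough, the double of an active cube lies in $\{|f-t|\le1/L\}\subset D$. By (C) and the Hölder continuity of $\nabla v$, one partial derivative of $v$ is bounded away from zero on this doubled cube. It follows that
$$|\{x\in D:|v(x)-t|\le y\}|\le Cy\qquad(y>0).$$
Together with (21), this proves (10).

For $\delta=1$, inequality (11) is immediate. Let $\delta<1$ and $\eta=\eta_\delta^{(p)}$. We must bound $\int_D\eta((v-t)/\delta)W\,dx$ by $C\delta^s(\|W\|_\infty+\delta\|W\|_{C^s})$. Inactive cubes contribute at most $C\delta^s\|W\|_\infty$, by the decay of $\eta$.

On an active cube, integrate first along the selected coordinate and substitute $y=v-t$. On each line we obtain
$$\int\eta(y/\delta)\,\widetilde W(y)\,A(y)\,dy.$$
Here $A$ is the partition function times the Jacobian, extended by zero, and $\|A\|_{C^{s-1}}\le C$. The function $\widetilde W$ is $W$ in the new coordinate, multiplied by a cutoff equal to 1 on the cube. The inverse of $v$ along the line is bounded in $C^s$, so $\|\widetilde W\|_{C^s}\le C\|W\|_{C^s}$.

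Let $P_W$ and $P_A$ be the Taylor polynomials at zero of $\widetilde W$ and $A$, of degrees $\lceil s\rceil-1$ and $\lceil s\rceil-2$. Their product is annihilated by $\eta(\cdot/\delta)$. Moreover,
$$|\widetilde WA-P_WP_A|\le C\|W\|_{C^s}|y|^s+C|P_W(y)|\,|y|^{s-1},$$
$$|P_W(y)|\le C\|W\|_\infty+C\|W\|_{C^s}(|y|+|y|^s).$$
Integrating against $|\eta(y/\delta)|$ gives the required bound. ∎

### A.2 Proof of Lemma 2

For a bounded complex function $w$, put $\mathcal E(w)=\prod_{i\le N'}(1+w(X_i)/n)$. The generating functional of the Poisson process gives
$$\mathsf E\,\mathcal E(w)=e^{\int wf},\qquad \mathsf E\,\mathcal E(w)\overline{\mathcal E(w')}=\exp\int\big(w+\overline{w'}+w\overline{w'}/n\big)f. \tag{22}$$

Insert in (5) the Fourier representation of $\psi_\delta^{(m)}$ and, for each factor $\kappa_l*f$, the identity
$$z=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\vartheta}\exp(e^{\mathrm i\vartheta}z)\,d\vartheta.$$
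We obtain $T(f)=\int e^{\int wf}\mu(dw)$. Here $\mu$ is a finite complex measure on the uniformly bounded family
$$w=\mathrm i\xi K_0(x-\cdot)+\sum_{l=1}^me^{\mathrm i\vartheta_l}\kappa_l(x-\cdot).$$
The statistic (7) is exactly $\int\mathcal E(w)\mu(dw)$, so it is unbiased. Expanding the last factor of the exponential in (22) gives
$$\mathsf{Var}\,\widehat T=\sum_{k\ge1}\frac1{k!\,n^k}\int|\partial^kT(y_1,\dots,y_k)|^2\prod_{l=1}^kf(y_l)\,dy, \tag{23}$$
where $\partial^kT=\int e^{\int wf}\prod_lw(y_l)\,\mu(dw)$ is the kernel of the $k$-th derivative of $T$ at $f$.

Differentiate (5) by the product rule. Apart from the factor $1/m!$, the kernel $\partial^kT$ is a sum of at most $(2k)^m$ expressions
$$\int_D\psi_\delta^{(m+k-|I|)}(f_0(x))\prod_{i\notin I}(\kappa_i*f)(x)\prod_{l=1}^k\lambda_l(x-y_l)\,dx. \tag{24}$$
Here $I\subset\{1,\dots,m\}$. The list $\lambda_1,\dots,\lambda_k$ consists of the $\kappa_i$ with $i\in I$ and of $k-|I|$ copies of $K_0$.

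For any distinguished index $l_0$, the substitution $x=y_{l_0}+z$ and Minkowski's inequality give
$$\Big\|\int Y(x)\prod_l\lambda_l(x-y_l)\,dx\Big\|_{L^2(dy)}\le\|Y\|_2\,\|\lambda_{l_0}\|_1\prod_{l\ne l_0}\|\lambda_l\|_2. \tag{25}$$
All our kernels have bounded $L^1$ norms. Put $\sigma(\ell)=(n\ell^d)^{-1/2}$, and note that $\ell^s\le\varepsilon\le\sigma(\ell)$ for $\ell\le\ell_0$.

Multiply (24) by $n^{-k/2}$, and apply (10) and (25). Each copy of $K_0$, together with the extra derivative of $\psi_\delta$, contributes $C\varepsilon/\delta\le C$. Each index $i\ge2$ contributes at most $C\sigma(\ell_{j_i})$, whether or not it belongs to $I$. It remains to choose the distinguished kernel.

- If $1\in I$, distinguish $\kappa_1$. It contributes $Cn^{-1/2}$.
- If $m\ge1$ and $1\notin I$, distinguish any kernel in the list, and let $\ell\le\ell_0$ be its scale. This multiplies the bound by $Cn^{-1/2}/\sigma(\ell)\le Cn^{-1/2}/\varepsilon$. The factor $\kappa_1*f$ contributes $C\varepsilon$, so their product is again $Cn^{-1/2}$.

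For $m\ge1$, the resulting $L^2$ norm is at most
$$C^k\delta^{r+1/2-m}n^{-1/2}\prod_{i=2}^m\sigma(\ell_{j_i})=C^kS_T.$$
For $m=0$, it is at most $C^k\delta^{r+1/2-k}n^{-1/2}\varepsilon^{k-1}\le C^kS_T$. Since $f\le L$, the series (23) is bounded by $S_T^2\sum_kC^k/k!$. ∎

### A.3 Proof of Lemma 3

Put $u_m=1+r+m(s-1)$ and
$$Q(m)=mu_m-\beta\big(m(2s+d)+1-d\big).$$
This is a quadratic in $m$ with leading coefficient $s-1$. The inequality $\beta\le\beta_{\rm II}$ says that $Q(2)\ge0$.

We claim that $Q(m)>0$ for $m\ge3$. Otherwise $Q$ has real roots $m_1\ge2$ and $m_2\ge3$. Using $\beta\le\beta_{\rm III}$, we get
$$5\le m_1+m_2=\frac{\beta(2s+d)-1-r}{s-1}\le s+1+r.$$
Hence $s\ge3$. But then
$$2\le(m_1-1)(m_2-1)=\frac{Q(1)}{s-1}<\frac{s+r}{s-1}\le2,$$
which is a contradiction.

It suffices to bound $\Gamma_S$ from below at the points where $\Gamma_B\le\beta$.

**The diagonal $a=\theta$.** Here $\Gamma_B=u_m\theta$, so $\theta\le\beta/u_m$. Since $\Gamma_S$ is strictly decreasing along the diagonal,
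$$\Gamma_S\ge\beta+\frac{Q(m)}{2u_m}\ge\beta. \tag{26}$$
Equality requires $m=2$ and $\theta=\beta/u_2$. This computation does not use the restriction $a\le\beta/\rho$.

**The region $a<\theta$.** Raising $a$ to $\theta$ does not increase $\Gamma_B$, and it strictly decreases $\Gamma_S$. Hence $\Gamma_S>\beta$ by (26).

**The triangle $\theta_0\le\theta\le a\le\beta/\rho$.** Here
$$\Gamma_B=\rho a+(m-1)(s\theta-a)$$
is affine. The part of the triangle where $\Gamma_B\le\beta$ is therefore a polygon whose vertices lie on the sides of the triangle. The minimum of $\Gamma_S$ over this polygon is attained at a vertex.

Recall that $\beta/\rho\le s\theta_0$. On the side $a=\beta/\rho$, we have $\Gamma_B\ge\beta+(m-1)s(\theta-\theta_0)$. Every vertex thus lies on the diagonal, where (26) applies, or on the side $\theta=\theta_0$. On that side,
$$\Gamma_S=\frac12+\Big(r-\frac12\Big)a+(m-1)(s\theta_0-a).$$
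For $r=1$, this exceeds $1/2\ge\beta$. For $r=0$, it is at least $\frac12-\frac\beta{2s}\ge\beta$, and equality requires $\beta=\beta_{\rm I}=\beta_{\rm III}$.

Thus $\Gamma_S\ge\beta$ throughout the polygon. If there is no tie, equality can occur only at the single diagonal point identified above. ∎

### A.4 Proofs of the corollaries

Corollary 1 and the statement about the excess mass are special cases of the theorems.

For $V_u$, let $\Theta^{(j)}=\mathsf E(u-h(X))_+^j$, so that $V_u=\Theta^{(2)}-(\Theta^{(1)})^2$. Both functionals have the form (2) with $r=1$. Apply Theorem 1 to each, and clip the estimate of $\Theta^{(1)}$ to $[0,\log_+(L/t)]$. This gives the upper bound.

For the lower bound, the two functionals have $q(t)=1$ for $j=1$ and $q(t)=0$ for $j=2$. In each construction of Section 4, $\Theta_N^\circ\to\Theta(f_*)$. Hence (15) also holds for $V_u$, with $q(t)$ replaced by $-2\Theta^{(1)}(f_*)\ne0$. This proves Corollary 2.

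For Corollary 3, let $F_N(u)$ be the estimate of Theorem 1. Its root mean square error is at most some $\epsilon_N$ of the stated order, uniformly on $[u_1,u_2]$, because all constants in Section 3 are uniform for these levels. By the coarea formula and (C), $F$ has a continuous positive derivative on this interval. Let $u_\alpha$ be the quantile, and put
$$\widehat u_\alpha=u_1+\int_{u_1}^{u_2}\mathbf 1\{F_N(u)<\alpha\}\,du.$$
By Chebyshev's inequality,
$$\mathsf E|\widehat u_\alpha-u_\alpha|\le\int_{u_1}^{u_2}\min\Big\{1,\frac{C_f\,\epsilon_N^2}{(u-u_\alpha)^2}\Big\}du=O(\epsilon_N).\qquad∎$$
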